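\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{\textit{Theorem}}
\newtheorem{corollary}{\textit{Corollary}}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Dbar}{\overline{\Delta}_{LB}}
\newcommand{\Dhat}{\hat{\Delta}_{LB}}
\newcommand{\Dtil}{\tilde{\Delta}_{LB}}

\begin{document}

\title{A Short Proof of the Monotonicity Theorem for the Approximated Age Lower Bound in IEEE 802.11ax Uplink Random Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Wang, and Chen studied the average age of information (AAoI) of uplink OFDMA-based random access (UORA) in IEEE 802.11ax. For a fixed contention window and generate-at-will updates, and under a decoupling approximation, they obtained an approximated lower bound on the AAoI. Their main theorem gives all stationary points and monotonicity intervals of this function of the window size. This paper proves that theorem in full by showing that the derivative has, everywhere, the sign of one explicit cubic polynomial. Apart from one differentiation and elementary algebra, the proof uses only the fact that $t\e^t$ increases on $[-1,\infty)$. The transcendence argument, the second Lambert branch, the endpoint limits, and the elimination of candidate shapes in the original proof are all avoided, and the parameters need not be integers. With at least two stations and two resource units, the same method also determines the shape of the lower bound before it is approximated.
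\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} IEEE 802.11ax, orthogonal frequency division multiple access (OFDMA) splits the channel into resource units (RUs). Stations (STAs) can contend for these units through uplink OFDMA-based random access (UORA). When the traffic consists of status updates, a natural performance measure is the age of information (AoI) \cite{kaul}, that is, the age of the newest update held by the access point (AP). Its time average (AAoI) depends on the contention window in two opposing ways: a short window causes collisions, and a long window delays transmissions.

Liu, Wang, and Chen \cite{liu} quantified this tradeoff. For a fixed window and generate-at-will updates, and treating transmission outcomes as independent, they derived the AAoI and a lower bound on it \cite[Theorem 4]{liu}. They then approximated the bound by a smooth function $\Dtil(W)$ of the window size $W$. Their final theorem \cite[Theorem 5]{liu} shows that this function has either one or three stationary points, locates them, and gives the direction of monotonicity between them. Both optimization algorithms of \cite{liu} are built on this result, and we refer to it as the main theorem. Its proof in \cite{liu} first finds the zeros of the derivative and then recovers their order and type by a series of separate arguments. We make two contributions.

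Firstly, we replace those arguments by the single rule
\begin{equation*}
\sgn\Dtil'(W)=\sgn\big[(W-\sqrt{L+1})(W^2+BW+L+1)\big]
\end{equation*}
for $W>0$, where $L$ is the number of RUs and $B$ is an explicit constant. Every assertion of the main theorem can be read off from the cubic on the right. The complete proof is Appendix~\ref{app:main}. It uses only the definition of $\Dtil$ and depends on no other theorem, here or in \cite{liu}. To show where the function comes from, we also rederive \cite[Theorem 4]{liu} by a standard renewal calculation.

Secondly, for at least two STAs and two RUs, we apply the same method to the lower bound without the approximations that lead to $\Dtil$. All of our monotonicity statements concern the lower bound and its approximations, rather than the AAoI itself.

\section{Related Work}
The approximation of a constant and independent success probability is familiar from Bianchi's analysis of IEEE 802.11 \cite{bianchi}. Kumar \emph{et al.} \cite{kumar} observed that the attempt rate then follows from a renewal argument, with no need to solve a Markov chain. We use their observation in Section~\ref{sec:framework}. A recent combination of mean-field and renewal methods for the AoI of carrier-sensing networks appears in \cite{chen}.

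Zhu \emph{et al.} \cite{zhu} studied general backoff rules on a single channel without feedback. They gave an exact AAoI formula in terms of inter-transmission times and consecutive-failure probabilities, which takes the form \eqref{eq:aaoi} when failures are independent. For an error-free channel with $N\to\infty$ users, they showed that the best AAoI in their protocol class is asymptotic to $-N/(2w)\approx2.156N$, where $w$ is the Lambert constant in \eqref{eq:w}. This identifies an asymptotic optimum, whereas the theorem considered here describes a whole curve for finite $N$ and $L$.

The closest work is \cite{liu}, which contains the only earlier proof of the main theorem known to us. The statement, the factorization of the derivative, the Lambert substitution, and the quadratic $W^2+BW+L+1$ all come from that paper. There, the substitution serves to solve an equation. Our contribution is to use it as an order comparison at every $W$, which makes the remainder of the original proof unnecessary.

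\section{System Model and Preliminaries}
We use the model of \cite{liu} in the setting of its main theorem. Time is slotted, and $N$ STAs send updates to an AP over $L$ RUs. Every STA has a fresh update in every slot, and the window size is a fixed positive integer $W_0$. In the notation of \cite{liu}, this is the case $\lambda=1$, $m=0$.

\subsection{UORA With a Fixed Window}
A STA draws a counter $C$ uniformly from $\{0,\dots,W_0-1\}$. At the start of each slot, it replaces the counter value $c$ by $\max\{c-L,0\}$. If the result is $0$, it transmits on a uniformly chosen RU and draws a new counter for the next slot. All draws are independent. The times between its attempts are therefore independent copies of
\begin{equation}\label{eq:U0}
U_0=\max\{1,\lceil C/L\rceil\}.
\end{equation}
We write $\mu=\E[U_0]$ and $\sigma^2=\mathrm{Var}[U_0]$. An attempt succeeds if no other STA uses the same RU in that slot.

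\subsection{AoI as Performance Metric}
The AoI $\Delta(t)$ of a tagged STA starts at $\Delta(1)=1$. It returns to $1$ in the slot after each success and otherwise grows by one per slot. The AAoI is
\begin{equation}
\overline{\Delta}=\lim_{T\to\infty}\frac1T\,\E\left[\sum_{t=1}^T\Delta(t)\right].
\end{equation}

\section{Analytical Framework}\label{sec:framework}
Since the window is fixed, the attempt times of different STAs form independent renewal processes of rate $1/\mu$. In steady state, each competitor thus occupies a given RU with probability $1/(L\mu)$, and an attempt succeeds with probability
\begin{equation}\label{eq:q}
q=\left(1-\frac1{L\mu}\right)^{N-1}.
\end{equation}
As in \cite{liu}, we adopt the \emph{decoupling approximation}: the attempts of the tagged STA succeed with probability $q$, independently of one another and of its counters. We exclude the degenerate case $L\mu=1$, in which all STAs use the only RU in every slot. For $u>1/L$, define
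\begin{equation}\label{eq:h}
h(u)=\left(\left(1-\frac1{Lu}\right)^{1-N}-\frac12\right)u+\frac12.
\end{equation}
The following statement is \cite[Theorem 4]{liu}.

\begin{theorem}\label{thm:aaoi}
Under the decoupling approximation, and for $L\mu>1$,
\begin{equation}\label{eq:aaoi}
\overline{\Delta}=\frac{\E[U_0^2]}{2\mu}+\frac{1-q}{q}\mu+\frac12
=h(\mu)+\frac{\sigma^2}{2\mu}.
\end{equation}
In particular, $\overline{\Delta}\ge\Dbar\triangleq h(\mu)$. If $\alpha$ and $\beta$ are the quotient and remainder of $W_0-1$ on division by $L$, then for $k=1,2$,
\begin{equation}\label{eq:moments}
\E[U_0^k]=\frac1{W_0}\bigg(1+L\sum_{j=1}^{\alpha}j^k+\beta(\alpha+1)^k\bigg).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:aaoi}.
\end{proof}

In the expanded form of \eqref{eq:aaoi} printed in \cite{liu}, the term $\alpha(\alpha+1)$ in the denominator should carry a factor $L$, as \eqref{eq:moments} shows. The lower bound is unaffected.

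\section{AAoI Optimization}
\subsection{Theoretical Analysis}
When $L$ divides $W_0-1$, \eqref{eq:moments} gives $\mu=U(W_0)$, where
\begin{equation}\label{eq:U}
\begin{split}
U(W)&=\frac{(W-1)^2+L(W+1)}{2LW}\\
&=\frac1{2L}\left(W+L-2+\frac{L+1}{W}\right).
\end{split}
\end{equation}
The bound $\Dbar$ is approximated in \cite{liu} in two steps. Using \eqref{eq:U} for all real $W>0$ gives $\Dhat(W)=h(U(W))$. Replacing the power in \eqref{eq:h} by an exponential then gives
\begin{equation}\label{eq:F}
\Dtil(W)=\left(\exp\left(\frac{N-1}{LU(W)}\right)-\frac12\right)U(W)+\frac12.
\end{equation}

The function $t\e^t$ has derivative $(1+t)\e^t$, so it is strictly increasing on $[-1,\infty)$. Its values at $-1$ and $0$ are $-1/\e$ and $0$. Hence there is a unique $w\in(-1,0)$ with
\begin{equation}\label{eq:w}
w\e^w=-\frac1{2\e}.
\end{equation}
By the definition of the principal Lambert branch \cite{corless}, $w=\mathcal{W}_0(-1/(2\e))\approx-0.232$. Set $r_2=\sqrt{L+1}$ and
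\begin{align}
B&=L-2-\frac{2(N-1)}{1+w},\label{eq:B}\\
Q(W)&=W^2+BW+L+1.\label{eq:Q}
\end{align}
We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let $N>1$ and $L>0$ be real numbers. For all $W>0$,
\begin{equation}\label{eq:sign}
\sgn\Dtil'(W)=\sgn\big[(W-r_2)\,Q(W)\big].
\end{equation}
Consequently, the following hold on $(0,\infty)$.
\begin{enumerate}
\item If $B^2-4(L+1)>0$ and $B<0$, then $\Dtil$ has exactly three stationary points $0<r_1<r_2<r_3$, where
\begin{equation}\label{eq:roots}
\begin{split}
r_1&=\tfrac12\big(-B-\sqrt{B^2-4(L+1)}\big),\\
r_3&=\tfrac12\big(-B+\sqrt{B^2-4(L+1)}\big).
\end{split}
\end{equation}
It is strictly decreasing on $(0,r_1]$ and on $[r_2,r_3]$, and strictly increasing on $[r_1,r_2]$ and on $[r_3,\infty)$.
\item Otherwise, $r_2$ is the only stationary point, and $\Dtil$ is strictly decreasing on $(0,r_2]$ and strictly increasing on $[r_2,\infty)$.
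\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For integers $N,L>1$, items 1) and 2) are \cite[Theorem 5]{liu}. That statement calls the $r_i$ roots of $\Dtil$; as its proof makes clear, roots of the derivative are meant.

The rule \eqref{eq:sign} has a simple interpretation. The exponent $(N-1)/(LU(W))$ in \eqref{eq:F} represents the load that the competitors place on one RU. The function $\Dtil$ falls when this load moves toward $1+w\approx0.768$, and rises when it moves away. As $W$ grows, the load climbs to a peak at $r_2$ and then declines. It crosses the level $1+w$ twice if the peak is above that level, and does not cross it otherwise. These are the two cases of the theorem.

\subsection{Comparison With the Original Proof}
Both proofs begin by differentiating \eqref{eq:F}. The proof in \cite{liu} then takes four steps that are not needed here.
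\begin{itemize}
\item It solves for the zeros using both real Lambert branches and discards $\mathcal{W}_{-1}$. We compare two values of $t\e^t$ within an interval on which that function increases.
\item It invokes the transcendence of $w$ to exclude a double root of $Q$ for integer $N$ and $L$. Under \eqref{eq:sign}, a double root needs no separate treatment. This is why Theorem~\ref{thm:main} allows real parameters, for which double roots do occur.
\item It evaluates the limits of $U$, of $\Dtil$, and of both factors of the derivative at $0^+$ and at $\infty$. We use no endpoint limits.
\item It lists two possible patterns of extrema, orders the stationary points using $\Dtil(r_1)=\Dtil(r_3)$, and rules out one pattern. Here the order follows from $Q(0)>0>Q(r_2)$, and the pattern is the sign pattern of a cubic.
\end{itemize}

\subsection{Removing the Two Approximations}
The algorithm design in \cite[Section V-B]{liu} relies on the conjecture, supported there numerically, that $\Dbar$, $\Dhat$, and $\Dtil$ behave alike. Since our argument compares signs, it does not need the best load in closed form. It therefore yields a precise version of this statement.

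\begin{corollary}\label{cor}
Let $N,L\ge2$ be integers. The equation $2(1-Np)=(1-p)^N$ has a unique solution $p_*\in(0,1)$, and the following hold.
\begin{enumerate}
\item The conclusions of Theorem~\ref{thm:main} hold for $\Dhat$, with $B$ replaced by $\hat B=L-2-2/p_*$.
\item Let $W_*$ be the least integer $W_0\ge L+1$ for which $\mu\ge1/(Lp_*)$. As a function of the integer $W_0$, the bound $\Dbar$ is constant for $1\le W_0\le L+1$, strictly decreasing for $L+1\le W_0\le W_*-1$, and strictly increasing for $W_0\ge W_*$. The middle range may be empty.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\section{Conclusion}
We proved the monotonicity theorem of Liu, Wang, and Chen for the approximated AAoI lower bound by matching the sign of its derivative with that of a cubic. The proof covers all real $N>1$ and $L>0$. For integers $N,L\ge2$, the same comparison shows that the unapproximated lower bound of the decoupled, fixed-window, generate-at-will model is unimodal in the window size after an initial constant stretch.

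\appendices

\section{Proof of Theorem \ref{thm:aaoi}}\label{app:aaoi}
The time $X$ between two successes is a sum of $G$ independent copies of $U_0$. Here $G$ is independent of the summands and geometric, with $\E[G]=1/q$ and $\E[G^2]=(2-q)/q^2$. Conditioning on $G$ gives
\begin{equation*}
\E[X]=\frac{\mu}{q},\qquad
\E[X^2]=\frac{\sigma^2}{q}+\frac{2-q}{q^2}\mu^2.
\end{equation*}
The renewal-reward theorem \cite[Section 3.6]{ross} applies to independent, identically distributed cycles whose lengths and nonnegative rewards have finite means. It states that the long-run expected reward per unit time is the mean reward divided by the mean length. Over one cycle the AoI takes the values $1,\dots,X$, so
\begin{equation*}
\overline{\Delta}=\frac{\E[X(X+1)]}{2\E[X]}
=\left(\frac1q-\frac12\right)\mu+\frac12+\frac{\sigma^2}{2\mu}.
\end{equation*}
Using $\E[U_0^2]=\sigma^2+\mu^2$ and \eqref{eq:q}, we obtain both forms in \eqref{eq:aaoi}.

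In \eqref{eq:U0}, the value $C=0$ gives $U_0=1$. Among the $\alpha L+\beta$ positive values of $C$, exactly $L$ give each of $U_0=1,\dots,\alpha$, and the remaining $\beta$ give $U_0=\alpha+1$. This proves \eqref{eq:moments}.\hfill$\square$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Write $U=U(W)$, which is positive by the first line of \eqref{eq:U}, and put
\begin{equation*}
z=\frac{N-1}{LU}-1>-1.
\end{equation*}
Differentiating \eqref{eq:F}, and then using \eqref{eq:U} and \eqref{eq:w}, gives
\begin{equation}\label{eq:deriv}
\begin{split}
\Dtil'(W)&=U'(W)\left(\e^{1+z}-\tfrac12-(1+z)\e^{1+z}\right)\\
&=\frac{W^2-r_2^2}{2LW^2}\,\e\,\big(w\e^w-z\e^z\big).
\end{split}
\end{equation}
Since $t\e^t$ is strictly increasing on $[-1,\infty)$, the last factor has the sign of $w-z$. By \eqref{eq:U} and \eqref{eq:B},
\begin{equation}\label{eq:key}
w-z=(1+w)-\frac{2(N-1)W}{2LWU}=\frac{1+w}{2LWU}\,Q(W),
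\end{equation}
which has the sign of $Q(W)$. This proves \eqref{eq:sign}.

The two conditions in item 1) together say that $B+2r_2<0$, and
\begin{equation*}
Q(W)=(W-r_2)^2+(B+2r_2)W.
\end{equation*}
If $B+2r_2<0$, then $Q(0)>0>Q(r_2)$. The roots \eqref{eq:roots} of $Q$ thus satisfy $0<r_1<r_2<r_3$, and the derivative has the sign of $(W-r_1)(W-r_2)(W-r_3)$. This is item 1). If $B+2r_2\ge0$, then $Q(W)>0$ for all positive $W\ne r_2$, so the derivative has the sign of $W-r_2$. This is item 2).\hfill$\square$

\section{Proof of Corollary \ref{cor}}\label{app:cor}
Let $\psi(p)=(1-Np)(1-p)^{-N}$. Then $\psi(0)=1$, $\psi(1/N)=0$, and
\begin{equation*}
\psi'(p)=-N(N-1)p(1-p)^{-N-1}<0
\end{equation*}
on $(0,1)$. Hence $\psi(p_*)=1/2$ for exactly one $p_*\in(0,1)$. Differentiating \eqref{eq:h} gives $h'(u)=\psi(1/(Lu))-1/2$. With $u_*=1/(Lp_*)$, it follows that
\begin{equation}\label{eq:hsign}
\sgn h'(u)=\sgn(u-u_*),\qquad u>1/L.
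\end{equation}

For $L\ge2$, the first line of \eqref{eq:U} gives $U(W)>1/2\ge1/L$, so $\Dhat$ is defined for all $W>0$. Moreover,
\begin{equation*}
2LW\big(U(W)-u_*\big)=W^2+\hat BW+L+1.
\end{equation*}
The chain rule and \eqref{eq:hsign} now give \eqref{eq:sign} for $\Dhat$, with $\hat B$ in place of $B$. The last paragraph of Appendix~\ref{app:main} is valid for any real $B$, and item 1) follows.

By \eqref{eq:U0}, $\mu$ is the average of the first $W_0$ terms of the sequence $\max\{1,\lceil c/L\rceil\}$, $c=0,1,\dots$. This sequence is nondecreasing and unbounded, and exactly its first $L+1$ terms equal $1$. Thus $\mu=1$ for $W_0\le L+1$, and $\mu$ increases strictly to infinity for $W_0\ge L+1$. In particular, $W_*$ exists. Applying \eqref{eq:hsign} to $\Dbar=h(\mu)$ proves item 2).\hfill$\square$

\end{document}
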